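\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Conditional Mutual Independence for Stationary Processes: Undecidability of Equivalence and Implication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Yeung, and Guo characterized when one conditional mutual independency (CMI) on finitely many random variables implies, or is equivalent to, another. We ask the same two questions for a stationary process on a finite alphabet of unspecified size, and show that both are undecidable. Implication is undecidable already between two ordinary conditional independencies with disjoint index sets. Moreover, there is one fixed CMI for which it is undecidable, and in fact co-r.e.-complete, whether it implies a given functional dependency. These results are sharp in terms of the canonical form of the premise. Implication is decidable if the premise is unconditional or is a functional dependency, and a fixed premise without a functional part has only finitely many consequences, up to translation and canonical form.
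\end{abstract}

\section{Introduction}

Every random variable in this paper takes finitely many values. A \emph{process} is a sequence $X=(X_p,\,p\in\ZZ)$ of random variables on a common finite alphabet, whose size is not bounded in advance. For a finite set $A\subset\ZZ$, we write $X_A$ for $(X_p,\,p\in A)$. The process is \emph{stationary} if $(X_{p+1},\,p\in\ZZ)$ has the same distribution as $X$. It is \emph{finitely dependent} if there is an $r$ such that $(X_p,\,p\le q)$ and $(X_p,\,p>q+r)$ are independent for every $q$.

\begin{define}[Conditional Mutual Independence]
A conditional mutual independency (CMI) is a statement $K=(C,\langle Q_1,\ldots,Q_k\rangle)$, where $C,Q_1,\ldots,Q_k$ are finite index sets, possibly overlapping. It is valid for $X$ if $X_{Q_1},\ldots,X_{Q_k}$ are mutually independent given $X_C$.
\end{define}

Two special cases are the conditional independency (CI) $X_A\perp X_B\,|\,X_C$, for which we always take $A,B,C$ disjoint, and the functional dependency (FD) ``$X_I$ is a function of $X_C$'', which is the CMI $(C,\langle I,I\rangle)$.

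Guo, Yeung, and Guo \cite{GYG} determined when a CMI $K$ is equivalent to a CMI $K'$, and when $K$ implies $K'$, if the joint distribution is arbitrary. Both answers are explicit comparisons of canonical forms. The canonical form of a CMI has three parts: a conditioning set $C$, a set $I$ of indices whose variables are functions of $X_C$, and disjoint groups that are mutually independent given $X_C$.

In information theory, a source is usually assumed to be stationary, and a CMI then expresses a property of the source that holds at all times. This suggests the following version of the two questions.

\begin{define}[Stationary Implication]
We write $K\Rightarrow K'$ if $K'$ is valid for every stationary process for which $K$ is valid. We write $K\Leftrightarrow K'$ if $K\Rightarrow K'$ and $K'\Rightarrow K$.
\end{define}

\begin{example}
For a stationary process, $X_0\perp(X_1,X_2)$ gives $X_0\perp X_1$ and hence $X_1\perp X_2$. It is therefore equivalent to the mutual independence of $X_0,X_1,X_2$. Likewise, $H(X_1|X_0)=H(X_0|X_1)$, so $X_1$ is a function of $X_0$ if and only if $X_0$ is a function of $X_1$. In both cases the two canonical forms differ, even after translation.
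\end{example}

One might hope that a modified canonical form accounts for such identities. We prove that no computable one does: both $\Rightarrow$ and $\Leftrightarrow$ are undecidable (Theorems~\ref{thm-imp} and~\ref{thm-equiv}). Our main result, Theorem~\ref{thm-fixed}, shows that the premise can even be fixed. There is a single CMI $K^*$ such that no algorithm decides, given an FD $K'$, whether $K^*\Rightarrow K'$. This has no analogue for a fixed finite set of random variables, on which there are only finitely many canonical forms.

All three parts of the canonical form are needed for $K^*$. Table~\ref{tab} shows what happens when one part is absent.

\begin{table}[h]
\centering
\caption{The problem $K\Rightarrow K'$, according to the canonical form of $K$}
\label{tab}
\begin{tabular}{lll}
\toprule
Restriction on $K$ & $K$ and $K'$ are the input & $K$ is fixed\\
\midrule
$C=\emptyset$ & decidable (Theorem~\ref{thm-uncond}) & decidable\\
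no groups, i.e., $K$ is an FD & decidable (Theorem~\ref{thm-fd}) & decidable\\
$I=\emptyset$ & undecidable (Theorem~\ref{thm-imp}) & decidable (Theorem~\ref{thm-finite})\\
none & undecidable & undecidable for $K^*$ (Theorem~\ref{thm-fixed})\\
\bottomrule
\end{tabular}
\end{table}

Without stationarity, the implication problem has been solved for unconditional independencies \cite{GPP}, for full CIs and full CMIs \cite{GP,YLY}, and for two CIs as premises \cite{Studeny}. For an unbounded number of premises, it was proved undecidable by Li \cite{Li} and by K\"uhne and Yashfe \cite{KY}. We derive Theorems~\ref{thm-imp} and~\ref{thm-equiv} from Li's theorem by packing any finite collection of CMIs into one CMI on a scalar process.

Theorem~\ref{thm-fixed} uses the same packing but does not rely on \cite{Li} or \cite{KY}. Its proof draws on several known ideas. Turing machines are simulated by rewriting rules as in Post \cite{Post}, and derivable identities are separated from identities that fail in a finite model as in Gurevich \cite{Gurevich}. A linear map $\rho$ is represented by a random variable $V+\rho V'$, as in \cite{Herrmann} and \cite{Li}. Recently, Chen \cite{Chen} proved that unconditional information inequalities are undecidable, even for a fixed number of variables. He obtains a tape by copying a finite template along a line, and the time axis plays a similar role here. Since our premise is a single CMI, we can recover the local constraints only under auxiliary conditioning that changes with time, and we have to show that the resulting conditional distributions fit together.

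Section~\ref{sec-pre} collects the basic tools. Section~\ref{sec-dec} characterizes implication in the decidable cases. Section~\ref{sec-pack} gives the packing construction and proves that implication and equivalence are undecidable. Section~\ref{sec-fixed} constructs $K^*$. Section~\ref{sec-conc} discusses the scope of the results.

\section{Preliminaries}
\label{sec-pre}

Let $\mathcal N_n=\{1,\ldots,n\}$. For pairwise disjoint finite sets $C,I,P_1,\ldots,P_g$, any of which may be empty, we abbreviate the CMI $(C,\langle I,I,P_1,\ldots,P_g\rangle)$ as
\[
K=[C;\,I;\,P_1,\ldots,P_g].
\]
It is valid if and only if $X_I$ is a function of $X_C$ and $X_{P_1},\ldots,X_{P_g}$ are mutually independent given $X_C$. We call $I$ the \emph{functional part}, the sets $P_h$ the \emph{groups}, and $U(K)=C\cup I\cup P_1\cup\cdots\cup P_g$ the \emph{scope} of $K$. The \emph{translate} $K+s$ is obtained by adding $s\in\ZZ$ to every index. If a CMI is valid for a stationary process, then so are all its translates.

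\begin{proposition}[{\cite[Section III]{GYG}}]
From any CMI one can compute a CMI $[C;I;P_1,\ldots,P_g]$, with nonempty groups and $g\ne1$, that is valid for exactly the same distributions. It is valid for all distributions if and only if $I=\emptyset$ and $g=0$.
\end{proposition}

This is the \emph{canonical form}. The CMIs that are valid for all distributions are called \emph{degenerate}, and are regarded as having one common canonical form.

\begin{proposition}\label{prop-basic}
\begin{itemize}
\item[a)] Let $K=[C;I;P_1,\ldots,P_g]$ be valid. Then any CMI obtained by merging groups of $K$ is valid. So is $[C';I';P_1',\ldots,P_g']$ whenever $I'\subseteq I$, $P_h'\subseteq P_h$ for all $h$, and
\[
C\subseteq C'\subseteq U(K)\setminus(I'\cup P'_1\cup\cdots\cup P'_g).
\]
\item[b)] Let $X^{1},\ldots,X^{N}$ be mutually independent processes, and let $X_p$ list $X^1_p,\ldots,X^N_p$ in an order that may depend on $p$. Then a CMI is valid for $X$ if and only if it is valid for each of $X^1,\ldots,X^N$.
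\end{itemize}
\end{proposition}

\begin{proof}
Part a) is standard; see \cite[Section IV]{GYG}. For b), the quantity $\sum_iH(X_{Q_i}|X_C)-H(X_{Q_1},\ldots,X_{Q_k}|X_C)$ is nonnegative, vanishes exactly when the CMI is valid, and is additive over independent processes.
\end{proof}

The next lemma turns a process with a periodic distribution into a stationary one.

\begin{lemma}\label{lem-super}
Let $Z$ be a process whose distribution is invariant under translation by some $N\ge1$. Then there is a stationary process $X$ such that a CMI is valid for $X$ if and only if all its translates are valid for $Z$. If $Z$ is finitely dependent, then so is $X$.
\end{lemma}

\begin{proof}
Let $Z^0,\ldots,Z^{N-1}$ be independent copies of $Z$. Let $X_p$ be the $N$-tuple whose entry number $(p-\theta)\bmod N$ is $Z^\theta_{p-\theta}$, for $0\le\theta<N$. The process $(X_{p+1},\,p\in\ZZ)$ is obtained by the same rule from $Z^1,\ldots,Z^{N-1}$ and $(Z^0_{p+N},\,p\in\ZZ)$. These are again independent copies of $Z$, so $X$ is stationary.

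By Proposition~\ref{prop-basic}b), $K$ is valid for $X$ if and only if $K-\theta$ is valid for $Z$ for $0\le\theta<N$. By periodicity, this covers all translates. Finite dependence passes from the independent processes $(Z^\theta_{p-\theta},\,p\in\ZZ)$ to $X$.
\end{proof}

A set is \emph{recursively enumerable} (r.e.) if an algorithm lists its elements. A set is \emph{co-r.e.-complete} if its complement is r.e.\ and every r.e.\ set is many-one reducible to that complement.

\begin{proposition}\label{prop-re}
Given $K$, $K'$, and an integer $d$, it is decidable whether some stationary process on $d$ symbols satisfies $K$ and violates $K'$. Consequently, the set of pairs with $K\not\Rightarrow K'$ is r.e.
\end{proposition}

\begin{proof}
Take an interval of $k\ge2$ integers containing all indices of $K$ and $K'$. A distribution on words of length $k$ is a marginal of a stationary process if and only if its marginals on the first $k-1$ and the last $k-1$ coordinates agree. Indeed, under this condition it extends to a stationary Markov chain of order $k-1$. The validity of a CMI is a system of polynomial equations in the probabilities of these words. The question is thus a first-order sentence about real numbers, which is decidable by Tarski's theorem \cite{Tarski}. For the second statement, try $d=1,2,\ldots$ in turn.
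\end{proof}

\section{The Decidable Cases}
\label{sec-dec}

In this section, $K=[C;I;P_1,\ldots,P_g]$ and $K'=[C';I';P'_1,\ldots,P'_{g'}]$ are in canonical form, and $K'$ is not degenerate. We treat in turn the cases $C=\emptyset$, $g=0$, and $I=\emptyset$.

\begin{define}
A CMI in canonical form \emph{cuts} a finite set $Q$ if $Q$ is contained in its scope and meets at least two of its groups.
\end{define}

\begin{lemma}\label{lem-parity}
Suppose that $I=\emptyset$ and $K\Rightarrow K'$. Then $I'=\emptyset$, and every set cut by $K'$ is cut by a translate of $K$.
\end{lemma}

\begin{proof}
A sequence of independent fair bits satisfies $K$. It must then satisfy $K'$, which forces $I'=\emptyset$.

Let $K'$ cut $Q$. Consider bits indexed by $Q$ that are uniformly distributed subject to having an even sum, with all other variables constant. We claim that a CMI with empty functional part is invalid for this family exactly when it cuts $Q$. If its scope does not contain $Q$, then the variables in its scope are mutually independent. If $Q$ meets at most one group, then the other groups are constant. If it cuts $Q$, then given the conditioning variables, the sums of the groups meeting $Q$ are at least two fair bits with a known total modulo $2$, and these are not mutually independent. This proves the claim.

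Let $Z$ consist of independent copies of this family on the sets $Q+tN$, $t\in\ZZ$, and constants elsewhere. Choose $N$ so large that these sets are disjoint and each translate of $U(K)$ or $U(K')$ meets at most one of them. Then $K'$ is invalid for $Z$. If no translate of $K$ cuts $Q$, then all translates of $K$ are valid for $Z$, and Lemma~\ref{lem-super} contradicts $K\Rightarrow K'$.
\end{proof}

For $C=I=\emptyset$, we adapt the splitting procedure of Geiger, Paz, and Pearl \cite{GPP}. Start with the partition of $U(K')$ into one part. While some part $Q$ is cut by a translate $K+s$, replace $Q$ by the nonempty sets among $Q\cap(P_h+s)$, $1\le h\le g$. Let $\mathcal Q$ be any partition at which this stops. There are fewer than $|U(K')|$ replacements, and at most $|U(K)|$ values of $s$ have to be tried for each part. Hence $\mathcal Q$ is found in polynomial time.

\begin{theorem}\label{thm-uncond}
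Let $C=\emptyset$. If $I\ne\emptyset$, then $K\Rightarrow K'$. If $I=\emptyset$, then $K\Rightarrow K'$ if and only if $I'=\emptyset$ and no part of $\mathcal Q$ meets two groups of $K'$.
\end{theorem}

\begin{proof}
If $I\neq\emptyset$, then one variable is constant, and by stationarity all of them are. Now let $I=\emptyset$. No translate of $K$ cuts a part of $\mathcal Q$, so the ``only if'' part follows from Lemma~\ref{lem-parity}.

For the ``if'' part, let $X$ be stationary and satisfy $K$. By induction on the number of replacements, the variables $X_Q$, $Q\in\mathcal Q$, are mutually independent. For each $h$, merge the parts that meet $P'_h$, and add the remaining parts to the first of these unions. Proposition~\ref{prop-basic}a) then gives $K'$.
\end{proof}

Next, let $K$ be an FD. We call a set $F\subseteq\ZZ$ \emph{closed} if $C+s\subseteq F$ implies $I+s\subseteq F$ for all $s\in\ZZ$, and \emph{periodic} if $F+N=F$ for some $N\ge1$. Let $\cl(C')$ be the intersection of all periodic closed sets containing $C'$.

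\begin{theorem}\label{thm-fd}
Let $g=0$. Then $K\Rightarrow K'$ if and only if $\cl(C')$ contains $I'$ and all but at most one of the groups of $K'$. This condition is decidable.
\end{theorem}

\begin{proof}
For $a\in\ZZ$, let $T$ be a finite interval that contains $C'\cup\{a\}\cup C\cup I$.

For the ``if'' part, it suffices to show that $X_a$ is a function of $X_{C'}$ whenever $a\in\cl(C')$ and $X$ is a stationary process satisfying $K$. Suppose not. Then two values of $X_T$ with positive probability agree on $C'$ and differ at $a$. Form the directed graph on the support of $X_T$ with an edge from $u$ to $v$ whenever $\Pr\{X_T=u,\,X_{T+1}=v\}>0$. By stationarity, these probabilities form a circulation, so every vertex lies on a directed cycle. Hence each of the two values extends to a periodic sequence in which every block of length $|T|$ belongs to the support. The set of positions at which the two sequences agree is periodic. It is closed, because both sequences obey the same function in the FD at every translate. It contains $C'$ but not $a$, a contradiction.

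For the ``only if'' part, suppose that the condition fails. The intersection of two periodic closed sets is periodic and closed. So some periodic closed set $F\supseteq C'$ misses an element of $I'$, or elements of two different groups of $K'$. Let $Z_p=0$ for $p\in F$, and let all other $Z_p$ equal one fair bit. If $C+s\subseteq F$, then $Z_{I+s}$ is constant. Otherwise $Z_{C+s}$ determines the bit. Thus all translates of $K$ are valid for $Z$, while $K'$ is not, and Lemma~\ref{lem-super} applies.

Finally, consider the binary words indexed by $T$ in which, whenever $(C\cup I)+s\subseteq T$, ones at all positions of $C+s$ force ones at all positions of $I+s$. Draw an edge from $u$ to $v$ if deleting the first letter of $u$ and the last letter of $v$ gives the same word. The closed walks in this finite graph describe the indicator sequences of the periodic closed sets. Thus $a\notin\cl(C')$ if and only if some word with ones on $C'$ and a zero at $a$ lies on a directed cycle, which is decidable.
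\end{proof}

\begin{theorem}\label{thm-finite}
Let $I=\emptyset$. Then up to translation, only finitely many canonical forms $K'$ satisfy $K\Rightarrow K'$. In particular, for each such $K$, the set of CMIs implied by $K$ is decidable.
\end{theorem}

\begin{proof}
If $K\Rightarrow K'$ and $K'$ is not degenerate, then $I'=\emptyset$ by Lemma~\ref{lem-parity}, so $K'$ cuts its own scope. By the same lemma, a translate of $U(K')$ is contained in $U(K)$. This leaves finitely many possibilities.
\end{proof}

Theorem~\ref{thm-imp} below shows that this finite list cannot be computed from $K$.

\section{Packing a Collection of CMIs into One CMI}
\label{sec-pack}

In this section, we replace finitely many CMIs on a vector-valued process by one CMI on a scalar process. The given CMIs are written side by side along the time axis, so that a translation can bring any one of them to a common location. The conditioning sets of the others then appear as unwanted conditioning. We add a large set of indices to the last group, which allows this conditioning to be made the same for different CMIs.

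Fix $n,\ell,m\ge1$ and $g\ge2$. Let
\[
K_j=[C_j;\,I_j;\,P_{j,1},\ldots,P_{j,g}],\qquad 1\le j\le m,
\]
be CMIs with indices in $\{0,\ldots,\ell-1\}\times\mathcal N_n$. They refer to variables $Y_{t,v}$, where $t\in\ZZ$ and $v\in\mathcal N_n$. We write $Y_t=(Y_{t,1},\ldots,Y_{t,n})$. Put
\[
u_j=2^j,\qquad L=3n+2,\qquad N=(2^{m+2}+1)L.
\]
Every integer has a unique expression
\[
\pi(t,\sigma,i)=tN+\sigma L+i,\qquad t\in\ZZ,\quad|\sigma|\le2^{m+1},\quad -n\le i\le 2n+1.
\]
We call $t$ its \emph{time}, $\sigma$ its \emph{slot}, and $i$ its \emph{offset}. The offsets in $M=\{-n,\ldots,-1\}\cup\{n+2,\ldots,2n+1\}$ form the \emph{margin}. An integer is \emph{reserved} if its slot is one of $u_1,\ldots,u_m$ and its offset is not in $M$. For $S\subseteq\ZZ\times\mathcal N_n$, the copy of $S$ in slot $\sigma$ is
\[
S[\sigma]=\{\pi(t,\sigma,v):(t,v)\in S\}.
\]

\begin{define}[Packing]\label{def-pack}
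Let
\[
C=\bigcup_{j=1}^m\Big(C_j[u_j]\cup\{\pi(t,u_j,i):0\le t<\ell,\ i\in M\}\Big),\qquad
I=\bigcup_{j=1}^mI_j[u_j],\qquad P_h=\bigcup_{j=1}^mP_{j,h}[u_j].
\]
Let $D$ be the set of unreserved integers that are not in $C$ and have time in $\{-1,\ldots,\ell\}$. The \emph{packing} of $K_1,\ldots,K_m$ is the CMI
\[
K=[C;\,I;\,P_1,\ldots,P_{g-1},\,P_g\cup D].
\]
\end{define}

These sets are finite and pairwise disjoint. The reserved integers with offset $0$ or $n+1$ are outside the scope of $K$.

The translate $K-u_jL$ brings $K_j$ to slot $0$. Its conditioning set is $C_j[0]\cup G_j$ and its last group contains $D_j$, where
\[
G_j=(C\setminus C_j[u_j])-u_jL,\qquad D_j=D-u_jL.
\]
Every element of $G_j$ has the form
\begin{equation}\label{eq-G}
\pi(t,u_l-u_j,i),\qquad\text{where $0\le t<\ell$, and $l\neq j$ or $i\in M$.}
\end{equation}

\begin{lemma}\label{lem-sidon}
If $k\ne j$ and $s\in\{-1,0,1\}$, then $G_k+sN\subseteq G_j\cup D_j$.
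\end{lemma}

\begin{proof}
By \eqref{eq-G}, an element of $G_k+sN+u_jL$ is $\pi(t+s,\,u_l-u_k+u_j,\,i)$, where $0\le t<\ell$, and $l\ne k$ or $i\in M$. Here $|u_l-u_k+u_j|\le2^{m+1}$. If $i\in M$, then this integer is unreserved. Suppose that $l\ne k$. An equality $u_l-u_k+u_j=u_h$ would give $2^l+2^j=2^k+2^h$, hence $\{l,j\}=\{k,h\}$. This is impossible because $k\notin\{l,j\}$. So the integer is again unreserved. Its time is in $\{-1,\ldots,\ell\}$, and therefore it belongs to $(C\setminus C_j[u_j])\cup D$.
\end{proof}

The next lemma recovers the CMIs $K_j$ from their packing.

\begin{lemma}\label{lem-unpack}
Let $X$ be a stationary process satisfying $K$, and put $Y_{t,v}=X_{\pi(t,0,v)}$. If $G_j\subseteq G\subseteq G_j\cup D_j$, then
\begin{itemize}
\item[i)] $K_j$ is valid for the conditional distribution of $Y$ given any value of $X_G$ with positive probability;
\item[ii)] $Y_{P_{j,1}}\perp X_{G\setminus G_j}\,|\,(Y_{C_j},X_{G_j})$.
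\end{itemize}
\end{lemma}

\begin{proof}
The translate $K-u_jL$ is valid. By Proposition~\ref{prop-basic}a), so is
\[
\big[\,C_j[0]\cup G_j;\ I_j[0];\ P_{j,1}[0],\ldots,P_{j,g-1}[0],\ P_{j,g}[0]\cup(G\setminus G_j)\,\big].
\]
Since $g\ge2$, this gives ii). Moving $G\setminus G_j$ to the conditioning set gives i).
\end{proof}

Conversely, we need to build a model of $K$ from a model of $K_1,\ldots,K_m$. Given variables $Y_{t,v}$, define a process $Z$ by
\begin{equation}\label{eq-Z}
Z_{\pi(t,\sigma,i)}=
\begin{cases}
Y_{t,i}&\text{if $\sigma=0$ and $1\le i\le n$},\\
Y_t&\text{if $\sigma=0$ and $i\in\{0,n+1\}$},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
By \eqref{eq-G}, $Z$ is constant on every set $G_j+tN$. The two copies of $Y_t$ serve to make the misaligned translates of $K$ valid.

\begin{lemma}\label{lem-model}
Let $(Y_t,\,t\in\ZZ)$ be stationary and satisfy $K_1,\ldots,K_m$. Then the distribution of $Z$ is invariant under translation by $N$, and all translates of $K$ are valid for $Z$.
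\end{lemma}

\begin{proof}
The first statement is immediate. For the second, we check $K$ on the process $Z'_p=Z_{p-\theta}$. By periodicity, we may assume that $\theta=\pi(0,\sigma,d)$. The nonconstant variables of $Z'$ are among those at the positions
\[
tN+\sigma L+d+i,\qquad t\in\ZZ,\quad 0\le i\le n+1.
\]

\noindent{\bf Case 1.} $\sigma=u_j$ for some $j$, and $d=0$.

These positions are the reserved integers of slot $u_j$. Those in the scope of $K$ form the set $U(K_j)[u_j]$. After the constant variables are discarded, $K$ becomes $K_j$, which is valid.

\noindent{\bf Case 2.} $\sigma=u_j$ for some $j$, and $0<|d|\le n$.

These positions lie in slot $u_j$, and the two copies of $Y_t$ have offsets $d$ and $d+n+1$. One of these offsets is in $M$. Hence $Z'_C$ determines $Y_0,\ldots,Y_{\ell-1}$, and therefore all the variables indexed by $I\cup P_1\cup\cdots\cup P_g$. Given $Z'_C$, only the last group of $K$ can be nonconstant, so $K$ is valid.

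\noindent{\bf Case 3.} Neither of the above holds.

If one of these positions had the form $\pi(t',u_j,v)$ with $v\in\mathcal N_n$, then $\theta\equiv u_jL+(v-i)\pmod N$ with $|v-i|\le n$, which is Case~1 or Case~2. So all the variables indexed by $I\cup P_1\cup\cdots\cup P_g$ are constant, and $K$ is valid.
\end{proof}

We apply the packing to the following result.

\begin{proposition}[{Li \cite[Theorem 3]{Li}}]\label{prop-Li}
The following problem is undecidable. Given $n$ and triples $(A_j,B_j,C_j)$, $0\le j\le r$, each consisting of pairwise disjoint subsets of $\mathcal N_n$, determine whether
\begin{equation}\label{eq-Li}
\big(Y_{A_j}\perp Y_{B_j}\,|\,Y_{C_j}\ \text{for $1\le j\le r$}\big)\quad\text{implies}\quad Y_{A_0}\perp Y_{B_0}\,|\,Y_{C_0}
\end{equation}
for all families of $n$ finite-valued random variables.
\end{proposition}

We may assume that $r\ge1$. In the next two proofs, we take $\ell=1$ and identify $v$ with $(0,v)$.

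\begin{theorem}\label{thm-imp}
It is undecidable whether $K\Rightarrow K'$, given two CIs $K$ and $K'$. The same holds relative to any class of stationary processes that contains the finitely dependent ones.
\end{theorem}

\begin{proof}
Let $K$ be the packing of $K_j=[C_j;\emptyset;A_j,B_j]$, $1\le j\le r$. Put $G=\bigcup_jG_j$ and
\[
K'=\big[\,C_0[0]\cup G;\ \emptyset;\ A_0[0],\ B_0[0]\,\big].
\]
By \eqref{eq-G}, the sets in $K'$ are disjoint, so both $K$ and $K'$ are CIs.

Suppose that \eqref{eq-Li} holds, and let $X$ be stationary and satisfy $K$. By Lemma~\ref{lem-sidon}, $G_j\subseteq G\subseteq G_j\cup D_j$ for every $j$. By Lemma~\ref{lem-unpack}i), all the premises of \eqref{eq-Li} hold given any value of $X_G$ with positive probability. So does the conclusion, which means that $K'$ is valid.

Suppose that \eqref{eq-Li} fails. Let the $Y_t$, $t\in\ZZ$, be independent copies of a counterexample, and define $Z$ by \eqref{eq-Z}. All translates of $K$ are valid for $Z$ by Lemma~\ref{lem-model}. Since $Z_G$ is constant, $K'$ is invalid for $Z$. Lemma~\ref{lem-super} gives a finitely dependent stationary process that satisfies $K$ and violates $K'$. The theorem now follows from Proposition~\ref{prop-Li}.
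\end{proof}

\begin{theorem}\label{thm-equiv}
It is undecidable whether $K\Leftrightarrow K'$, even for CMIs with empty functional parts, the same conditioning set, the same scope, and at most four groups. The same holds relative to any class of stationary processes that contains the finitely dependent ones.
\end{theorem}

\begin{proof}
Let $m=r+1$ and $g=3$. Let $K$ be the packing of
\[
K_j=[C_j;\,\emptyset;\,\emptyset,A_j,B_j]\quad(1\le j\le r),\qquad K_m=[C_0;\,\emptyset;\,A_0\cup B_0,\emptyset,\emptyset].
\]
The first group of $K$ is $A_0[u_m]\cup B_0[u_m]$. Obtain $K'$ by splitting it into the two groups $A_0[u_m]$ and $B_0[u_m]$. Then $K'$ is valid if and only if $K$ is valid and
\begin{equation}\label{eq-split}
X_{A_0[u_m]}\perp X_{B_0[u_m]}\,|\,X_C.
\end{equation}

Suppose that \eqref{eq-Li} holds, and let $X$ be stationary and satisfy $K$. With $G=\bigcup_{j=1}^mG_j$, we obtain $Y_{A_0}\perp Y_{B_0}\,|\,(Y_{C_0},X_G)$ as in the previous proof. By Lemma~\ref{lem-unpack}ii) with $j=m$, the conditional distribution of $Y_{A_0\cup B_0}$ given $(Y_{C_0},X_G)$ equals the one given $(Y_{C_0},X_{G_m})$. Hence $Y_{A_0}\perp Y_{B_0}\,|\,(Y_{C_0},X_{G_m})$. Translating by $u_mL$ gives \eqref{eq-split}, so $K\Leftrightarrow K'$.Suppose that \eqref{eq-Li} fails, and define $Z$ from independent copies of a counterexample. Since $K_m$ is degenerate, Lemma~\ref{lem-model} applies. Since $Z$ is constant on $G_m$, the translate of \eqref{eq-split} by $-u_mL$ is invalid for $Z$. Lemma~\ref{lem-super} again gives a finitely dependent stationary process that satisfies $K$ and violates $K'$.
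\end{proof}

\section{A Fixed CMI with Undecidable Consequences}
\label{sec-fixed}

In this section, we construct $K^*$. The premise encodes the rewriting rules of a universal Turing machine, and the conditioning set of the conclusion encodes the input. Lemmas~\ref{lem-accept} and~\ref{lem-reject} treat accepted and rejected inputs respectively, and together they yield Theorem~\ref{thm-fixed}.

Fix a standard numbering of programs that take no input and either accept, reject, or run forever. A \emph{rule} over an alphabet $\Gamma$ is an expression $ab\to cd$ with $a,b,c,d\in\Gamma$. It rewrites a word by replacing two consecutive letters $ab$ with $cd$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem-TM}
There are a finite alphabet $\Gamma$ with two distinguished letters $\square$ and $z$, a finite set $\mathcal R$ of rules, and a computable map $e\mapsto w(e)$ from programs to nonempty words, with the following properties.
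\begin{itemize}
\item[a)] If $e$ accepts, then for some $k$, the word $w(e)\square^k$ can be rewritten into a word that begins with $z$.
\item[b)] If $e$ rejects, then there are $d\ge1$ and $d\times d$ matrices $\rho(a)$, $a\in\Gamma$, over $\mathbb F_2$ such that $\rho(\square)$ is the identity, $\rho(z)=0$, the two sides of each rule have the same image, and $\rho(w(e))\neq0$. Here $\rho$ is extended to words by multiplication.
\end{itemize}
\end{lemma}

Let $n=1+|\Gamma|+|\mathcal R|$, and name the $n$ components of $Y_t$ as
\[
V_t,\qquad E_t^a\ \ (a\in\Gamma),\qquad W_t^r\ \ (r\in\mathcal R).
\]
Consider the following CIs and FDs on $(Y_0,Y_1,Y_2)$.
\begin{itemize}
\item[(S1)] $V_0\perp V_1$ and $(V_0,V_1)\perp V_2$.
\item[(S2)] For each $a\in\Gamma$, $E_0^a$ is a function of $(V_0,V_1)$.
\item[(S3)] For each rule $r=(ab\to cd)$, $W_0^r$ is a function of $(E_0^a,E_1^b)$, and $(E_0^c,E_1^d)\perp(V_0,V_2)\,|\,W_0^r$.
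\item[(S4)] $E_0^\square\perp V_0$.
\item[(S5)] $V_0$ is a function of $E_0^z$.
\end{itemize}

\begin{define}\label{def-star}
Let $\ell=3$ and $g=2$. Let
\[
K_1=K_2=\big[\,\emptyset;\ \emptyset;\ \{0,1,2\}\times\mathcal N_n,\ \emptyset\,\big],
\]
and let $K_3,\ldots,K_m$ list the statements (S1)--(S5), where each FD is given two empty groups. The CMI $K^*$ is the packing of $K_1,\ldots,K_m$.

For a program $e$ with $w(e)=w_0\cdots w_{k-1}$, let $K'_e$ be the FD
\begin{equation}\label{eq-target}
\text{$V_0$ is a function of $\big(E_t^{w_t},\,X_{G_1+tN},\ 0\le t<k\big)$,}
\end{equation}
where $Y_{t,v}$ stands for $X_{\pi(t,0,v)}$.
\end{define}

Note that $K^*$ does not depend on $e$, and that $K'_e$ is computable from $e$. Although $K_1$ and $K_2$ are degenerate, they contribute to $K^*$ through Lemma~\ref{lem-unpack}ii).

The CMI $K^*$ has a bounded scope, so we cannot use one conditioning event for all times as we did in Theorem~\ref{thm-imp}. We work instead with one distribution for each time.

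\begin{define}
A \emph{local system} is a sequence $\mu_0,\mu_1,\ldots$, where $\mu_t$ is a distribution of $(Y_t,Y_{t+1},Y_{t+2})$, such that
\begin{itemize}
\item[i)] $\mu_t$ satisfies (S1)--(S5) with $t$ added to all time indices;
\item[ii)] $\mu_t$ and $\mu_{t+1}$ have the same marginal on $(Y_{t+1},Y_{t+2})$.
\end{itemize}
\end{define}

Given a local system, let $\Omega_t$ be the support of $V_t$ under $\mu_t$. By ii) and (S1), the support of $(V_t,V_{t+1},V_{t+2})$ under $\mu_t$ is $\Omega_t\times\Omega_{t+1}\times\Omega_{t+2}$. By (S2), there are functions $f_t^a$ on $\Omega_t\times\Omega_{t+1}$ such that $E_t^a=f_t^a(V_t,V_{t+1})$ under $\mu_t$. By ii), we also have $E_{t+1}^a=f^a_{t+1}(V_{t+1},V_{t+2})$ under $\mu_t$.

We call a word $w_0\cdots w_{k-1}$ \emph{ambiguous} if there are $v,v'\in\Omega_0\times\cdots\times\Omega_k$ with $v_0\neq v_0'$ and
\begin{equation}\label{eq-match}
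f_t^{w_t}(v_t,v_{t+1})=f_t^{w_t}(v'_t,v'_{t+1}),\qquad0\le t<k.
\end{equation}

\begin{lemma}\label{lem-amb}
If $e$ accepts, then $w(e)$ is not ambiguous in any local system.
\end{lemma}

\begin{proof}
By (S5), no word beginning with $z$ is ambiguous. In view of Lemma~\ref{lem-TM}a), it suffices to show that ambiguity is preserved when $\square$ is appended and when a rule is applied. Let $w=w_0\cdots w_{k-1}$ be ambiguous, with $v$ and $v'$ as in \eqref{eq-match}.

To append $\square$, choose any $v_{k+1}\in\Omega_{k+1}$. By (S4), the event
\[
\{V_k=v'_k,\ E_k^\square=f_k^\square(v_k,v_{k+1})\}
\]
has positive probability under $\mu_k$. Let $v'_{k+1}$ be the value of $V_{k+1}$ at a point of this event in the support of $\mu_k$. The extended sequences show that $w\square$ is ambiguous.

Now let $w_tw_{t+1}=ab$, and let $r=(ab\to cd)$ be a rule. Choose points $y$ and $y'$ in the support of $\mu_t$ at which $(V_t,V_{t+1},V_{t+2})$ equals $(v_t,v_{t+1},v_{t+2})$ and $(v'_t,v'_{t+1},v'_{t+2})$, respectively. By \eqref{eq-match}, these points agree on $(E_t^a,E_{t+1}^b)$. By the FD in (S3), they agree on $W_t^r$. By the CI in (S3), the support contains a point $y''$ that agrees with $y$ on $(E_t^c,E_{t+1}^d)$ and with $y'$ on $(V_t,V_{t+2})$.

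Replace $v'_{t+1}$ by the value of $V_{t+1}$ at $y''$. Then \eqref{eq-match} holds at positions $t$ and $t+1$ with the letters $c$ and $d$. The other equations and the condition $v_0\ne v_0'$ do not involve $v'_{t+1}$. Hence the rewritten word is ambiguous.
\end{proof}

\begin{lemma}\label{lem-accept}
If $e$ accepts, then $K^*\Rightarrow K'_e$.
\end{lemma}

\begin{proof}
Let $X$ be a stationary process satisfying $K^*$. Call a sequence $x=(x_p,\,p\in\ZZ)$ \emph{possible} if $\Pr\{X_A=x_A\}>0$ for every finite $A$. Any value of finitely many variables that has positive probability extends to a possible sequence, one coordinate at a time. Suppose that $K'_e$ is invalid. Then there are possible sequences $x$ and $x'$ that agree on the arguments in \eqref{eq-target} and differ on $V_0$.

Write $G_{j,t}=G_j+tN$. For a finite set $G$, let $\mu_t[G]$ be the conditional distribution of $(Y_t,Y_{t+1},Y_{t+2})$ given $X_G=x_G$. We show that
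\[
\mu_t=\mu_t[G_{1,t}],\qquad t\ge0,
\]
is a local system. By stationarity, Lemma~\ref{lem-unpack} remains true after translation by $tN$. Its part ii), together with Lemma~\ref{lem-sidon} and the definition of $K_1$ and $K_2$, gives
\begin{equation}\label{eq-stable}
\mu_t[G_{j,t}]=\mu_t[G_{j,t}\cup G_{l,t'}]\qquad\text{for $j\in\{1,2\}$, $l\ne j$, and $|t'-t|\le1$.}
\end{equation}

Let $l\ge3$. By Lemma~\ref{lem-sidon} and Lemma~\ref{lem-unpack}i), the statement $K_l$ with $t$ added to its time indices is valid for $\mu_t[G_{l,t}\cup G_{1,t}]$. By \eqref{eq-stable}, this distribution is $\mu_t$. This proves condition i) for a local system.

For condition ii), we cannot compare $G_{1,t}$ with $G_{1,t+1}$ directly, because \eqref{eq-stable} requires $l\ne j$. We pass through $G_{2,t}$ instead. Four applications of \eqref{eq-stable} give
\begin{align*}
\mu_t&=\mu_t[G_{1,t}\cup G_{2,t}]=\mu_t[G_{2,t}]=\mu_t[G_{2,t}\cup G_{1,t+1}],\\
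\mu_{t+1}&=\mu_{t+1}[G_{2,t}\cup G_{1,t+1}].
\end{align*}
Thus $\mu_t$ and $\mu_{t+1}$ are obtained from $X$ by conditioning on the same event, and so they have the same marginal on $(Y_{t+1},Y_{t+2})$.

Let $w(e)=w_0\cdots w_{k-1}$. For $0\le t<k$, the sequences $x$ and $x'$ are possible and agree on $G_{1,t}$. Hence the values that they give to $(Y_t,Y_{t+1},Y_{t+2})$ both lie in the support of $\mu_t$. They also agree on $E_t^{w_t}$. Their values of $(V_0,\ldots,V_k)$ therefore satisfy \eqref{eq-match}, and they differ at $V_0$. So $w(e)$ is ambiguous, contrary to Lemma~\ref{lem-amb}.
\end{proof}

In this proof, the computation may use far more than $k$ cells. The distributions $\mu_t$ for $t\ge k$ are supplied by $x$ alone, so $K'_e$ need not mention those times.

\begin{lemma}\label{lem-reject}
If $e$ rejects, then some finitely dependent stationary process satisfies $K^*$ and violates $K'_e$.
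\end{lemma}

\begin{proof}
Take $\rho$ from Lemma~\ref{lem-TM}b). Let the $V_t$, $t\in\ZZ$, be independent and uniformly distributed column vectors over $\mathbb F_2$, of the dimension on which $\rho$ acts. Put
\[
E_t^a=V_t+\rho(a)V_{t+1},\qquad W_t^r=V_t+\rho(ab)V_{t+2}\quad\text{for $r=(ab\to cd)$.}
\]
Then $(Y_t,\,t\in\ZZ)$ is stationary and finitely dependent. It satisfies (S1) and (S2) by construction, (S4) because $E_0^\square=V_0+V_1$, and (S5) because $E_0^z=V_0$.

For (S3), the equality $\rho(ab)=\rho(cd)$ gives, over $\mathbb F_2$,
\begin{equation}\label{eq-W}
W_0^r=E_0^a+\rho(a)E_1^b=E_0^c+\rho(c)E_1^d.
\end{equation}
The first expression proves the FD. Next, $E_1^d=V_1+\rho(d)V_2$ is independent of $(V_0,V_2)$, and $W_0^r$ is a function of $(V_0,V_2)$. Hence $E_1^d\perp(V_0,V_2)\,|\,W_0^r$. By \eqref{eq-W}, $E_0^c$ is a function of $(E_1^d,W_0^r)$, and the CI follows.

Define $Z$ by \eqref{eq-Z}. By Lemma~\ref{lem-model}, all translates of $K^*$ are valid for $Z$. Let $w(e)=w_0\cdots w_{k-1}$, and choose a vector $v_k$ with $\rho(w(e))v_k\ne0$. Put $v_t=\rho(w_t)v_{t+1}$ for $t=k-1,\ldots,0$, so that $v_0\ne0$. The values $(v_0,\ldots,v_k)$ and $(0,\ldots,0)$ of $(V_0,\ldots,V_k)$ both have positive probability, and both give $E_t^{w_t}=0$ for $0\le t<k$. Since $Z$ is constant on the sets $G_1+tN$, the FD $K'_e$ is invalid for $Z$. Lemma~\ref{lem-super} gives the required process.
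\end{proof}

The two lemmas combine to give our main result.

\begin{theorem}\label{thm-fixed}
The set of FDs $K'$ with $K^*\Rightarrow K'$ is co-r.e.-complete, and in particular undecidable. The set of FDs implied by $K^*$ is also undecidable relative to any class of stationary processes that contains the finitely dependent ones.
\end{theorem}

\begin{proof}
Fix such a class, and let $S$ be the set of programs $e$ for which some process in the class satisfies $K^*$ and violates $K'_e$. By Lemmas~\ref{lem-accept} and~\ref{lem-reject}, $S$ contains every rejecting program and no accepting program.

We use the standard argument for effectively inseparable sets \cite{Rogers}. Suppose that $S$ is r.e., and let $B$ be any r.e.\ set. By Kleene's recursion theorem, from $b$ one can compute a program $e(b)$ that enumerates $B$ and $S$ alternately. It rejects if it first finds $b$ in $B$, and it accepts if it first finds $e(b)$ in $S$. The second event cannot occur, because $S$ contains no accepting program. If $b\in B$, then $e(b)$ rejects, and so $e(b)\in S$. If $b\notin B$, then $e(b)\notin S$, since otherwise the second event would occur. Thus $B$ is many-one reducible to $S$.

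It follows that $S$ is undecidable, for a decidable $S$ would be r.e., and then every r.e.\ set would be decidable. Since $K'_e$ is computable from $e$, this proves the second statement. For the class of all stationary processes, both $S$ and the set of FDs not implied by $K^*$ are r.e.\ by Proposition~\ref{prop-re}. The map $b\mapsto K'_{e(b)}$ reduces $B$ to the latter set, which proves the first statement.
\end{proof}

\begin{cor}
No sound proof system with an r.e.\ set of theorems derives all FDs $K'$ with $K^*\Rightarrow K'$. Moreover, no computable function of $K'$ bounds the least alphabet size of a counterexample to $K^*\Rightarrow K'$.
\end{cor}

\begin{proof}
Either one, combined with Proposition~\ref{prop-re}, would decide the set in Theorem~\ref{thm-fixed}.
\end{proof}

\section{Conclusion and Discussion}
\label{sec-conc}

For arbitrary joint distributions, equivalence and implication between two CMIs can be read off from their canonical forms. We have shown that both become undecidable when the variables form a stationary process, and that implication remains undecidable for one fixed premise. The canonical form still locates the difficulty. A CMI can have an undecidable set of consequences only if it has a nonempty conditioning set, a nonempty functional part, and at least two groups. The CMI $K^*$ has exactly two groups.

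We close with three remarks on the scope of these results.
\begin{itemize}
\item The alphabet size must be unspecified. For a given alphabet, both problems are decidable by Proposition~\ref{prop-re}.
\item Finitely dependent stationary processes are mixing. Hence the undecidability statements also hold for ergodic sources and for mixing sources. The characterizations in Section~\ref{sec-dec} are stated for the class of all stationary processes, and the counterexamples in Theorem~\ref{thm-fd} are not ergodic.
\item The scope of a packing has gaps, and the processes built from \eqref{eq-Z} give probability zero to some words. We do not know whether Theorem~\ref{thm-imp} holds when the scope of the premise is an interval, when one of its groups is a single index, or when every word is required to have positive probability.
\end{itemize}

\appendix[Proof of Lemma~\ref{lem-TM}]

Fix a deterministic Turing machine that, given the code of a program, simulates it and halts in state $q_+$ if it accepts and in state $q_-$ if it rejects. The tape is infinite to the right. Its first cell holds a marker $\triangleright$, which is never changed or written elsewhere. The head starts on that cell in state $q_0$, moves at every step, never moves left from that cell, and halts on it. Let $\Delta$ be the set of the other tape symbols, including the blank $\sqcup$.

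Put $\Delta^+=\Delta\cup\{\triangleright,\triangleleft\}$, where $\triangleleft$ is a new symbol. Let $\Gamma$ consist of a new letter $\square$, the elements of $\Delta^+$, and the pairs $(q,s)$, where $q$ is a state and $s\in\Delta^+$. Let $z=(q_+,\triangleright)$. Suppose that in state $q$, on reading $s$, the machine writes $s'$ and enters state $q'$. We include in $\mathcal R$ the rules
\begin{align*}
(q,s)\,y&\to s'\,(q',y)&&\text{for $y\in\Delta\cup\{\triangleleft\}$, if the head moves right;}\\
y\,(q,s)&\to(q',y)\,s'&&\text{for $y\in\Delta\cup\{\triangleright\}$, if the head moves left.}
\end{align*}
For every nonhalting state $q$, we also include the rule $(q,\triangleleft)\,\square\to(q,\sqcup)\,\triangleleft$, which supplies a new cell.

A \emph{configuration} is a word obtained from $\triangleright\,x\,\triangleleft$, where $x$ is a word over $\Delta$, by pairing exactly one letter with a state. Let $w(e)$ be the configuration in which $x$ is the code of $e$ and the first letter is paired with $q_0$.

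Obtain the \emph{reduced rules} by erasing $\square$ from the rules. Replacing either side of a reduced rule by the other turns a configuration into a configuration, because the replacement keeps the end markers at the ends and leaves exactly one state. A configuration with a nonhalting state admits exactly one forward application of a reduced rule, and we call the result its \emph{successor}. A configuration with a halting state has no successor. A successor is never shorter than its predecessor, and the iterated successors of $w(e)$ follow the run of the machine.

For a), suppose that $e$ accepts. Then the iterated successors of $w(e)$ end at a configuration beginning with $z$. If $k$ new cells are supplied on the way, then the rules of $\mathcal R$ rewrite $w(e)\square^k$ into this configuration.

For b), suppose that $e$ rejects, and let $\beta$ be the last of the iterated successors of $w(e)$. Let $\mathcal B$ be the set of configurations that lead to $\beta$ in zero or more steps. No member of $\mathcal B$ is longer than $\beta$, so $\mathcal B$ is finite. It contains $w(e)$. None of its members contains $z$, because such a configuration has no successor and differs from $\beta$. Since successors are unique and $\beta$ has none, a configuration with a successor belongs to $\mathcal B$ if and only if its successor does. Hence, for each reduced rule $\alpha\to\alpha'$ and all words $u$ and $v$,
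\begin{equation}\label{eq-closed}
u\alpha v\in\mathcal B\quad\text{if and only if}\quad u\alpha'v\in\mathcal B.
\end{equation}

For a set of words $J$ and a word $u$, let $u^{-1}J=\{v:uv\in J\}$. Let $\mathcal J$ be the finite collection of nonempty sets of the form $u^{-1}\mathcal B$, which includes $\mathcal B$ itself. We use matrices over $\mathbb F_2$ indexed by $\mathcal J$. Let $\rho(\square)$ be the identity. For $a\ne\square$, let the $(J,J')$ entry of $\rho(a)$ be $1$ if $a^{-1}J=J'$, and $0$ otherwise.

Each row of these matrices has at most one nonzero entry. By induction on the length of a word $u$ without $\square$, the $(J,J')$ entry of $\rho(u)$ is $1$ exactly when $u^{-1}J=J'$. By \eqref{eq-closed}, $\alpha^{-1}J=(\alpha')^{-1}J$ for all $J\in\mathcal J$, so $\rho(\alpha)=\rho(\alpha')$. Since $\rho(\square)$ is the identity, the two sides of every rule in $\mathcal R$ have the same image. Also $\rho(z)=0$, because no member of $\mathcal B$ contains $z$. Finally, $w(e)^{-1}\mathcal B$ contains the empty word, so the row of $\rho(w(e))$ indexed by $\mathcal B$ is nonzero. This proves b). \hfill$\Box$

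\end{document}
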